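# THE APPROXIMABILITY OF THE INVERSE k-MAX PATH PROBLEM WITH SEVERAL ORIGIN–DESTINATION PAIRS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse $k$-max problem asks for a cheapest change of weights after which a prescribed feasible set minimizes the $k$-th largest weight. We ask how much harder it is than its bottleneck case $k=1$ when the feasible sets are the paths joining $r$ given pairs of vertices in an undirected graph. For all fixed $r$ and $k$, we determine the best approximation ratio up to an absolute constant factor. The algorithms are randomized, and the lower bounds assume the Unique Games Conjecture. The ratio is constant for $k\le2$ and of order $\log r/\log\log r$ for $k=3$. For $k\ge4$ it is of order $r$ if $r\le k$, of order $\sqrt{kr}$ if $k\le r\le k^3$, and of order $k^2(1+\log(r/k^3))$ if $r\ge k^3$. The same results hold for the $k$-hurdle multicut problem.

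**Keywords:** Inverse optimization, $k$-max, $k$-hurdle multicut, approximation algorithms, unique games.

**MSC:** 90C27, 68W25, 68Q17.

## 1. INTRODUCTION

In an inverse optimization problem, a feasible solution is prescribed, and the data must be changed as cheaply as possible to make it optimal. The subject began with the work of Burton and Toint [1] on shortest paths and is surveyed by Heuberger [2]. Inverse bottleneck problems were treated by Guan and Zhang [3], among others.

Gorski and Ruzika [4] studied the $k$-max objective, which is the $k$-th largest weight in a feasible set. Nhan, Nguyen, Hung and Toan [5] introduced its inverse problem. They proved NP-hardness, studied disjoint feasible sets, and proposed families too large to list as a further topic. The following facts motivate the present paper.

1. The hardness result in [5] is proved for $k=1$. It does not tell us whether the rank $k$ is itself a source of difficulty.

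2. The paths joining $r$ origin–destination pairs are a suitable family on which to test this. For $k=1$ the inverse problem amounts to multicut. This has an $O(\log r)$-approximation [6] and, for fixed $r$, an approximation with an absolute constant ratio; see [7]. In contrast, the ratio $r$ is optimal for directed multicut under the Unique Games Conjecture [7, 8].

3. For general $k$ we arrive at the $k$-hurdle multicut problem of Dean, Griffis, Parekh and Whitley [9], in which every path must contain $k$ selected edges. It is polynomially solvable for one pair, which gives the ratio $r$. They obtained constant ratios for trees and for the multiway case. On general $n$-vertex graphs they obtained cost $O(\log n)$ times the optimum, but with only $\lceil(1-\varepsilon)k\rceil$ selected edges per path. The inverse problem needs all $k$ edges.

We show that the dependence on $k$ is described by

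$$
\Phi(r,k):=\begin{cases}
1, & k\le2,\\
\ln(16r)/\ln\ln(16r), & k=3,\\
r, & k\ge4,\ r\le k,\\
\sqrt{kr}, & k\ge4,\ k\le r\le k^3,\\
k^2\bigl(1+\ln(r/k^3)\bigr), & k\ge4,\ r\ge k^3.
\end{cases}
$$

For fixed $r$, a randomized polynomial time algorithm attains the ratio $O(\Phi)$. Under the Unique Games Conjecture [10], this is optimal up to an absolute constant factor. A proof of the conjecture was recently announced [11], but we keep it as an explicit hypothesis. We know of no earlier ratio below $r$ in terms of $r$ and $k\ge3$ alone on general graphs, and of no earlier matching lower bounds.

Several tools are borrowed. The algorithms use the correlated sampling of Kleinberg and Tardos [12], and the square-root saving for product distributions that underlies Raz's counterexample [13] and spherical cubes [14]. Rounding by way of several samples appears in Dalmau, Krokhin and Manokaran [15]. Our passage from integrality gaps to hardness adapts that of Ene, Vondrák and Wu [16], with a decoding argument in the manner of Chawla et al. [17]. A grid with one axis per pair was used in [18]. The main new ingredients are the rounding in Section 3 and the instances that match it.

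Section 2 states the problem and proves the lower bounds. Section 3 develops the algorithm and improves it for $k\le3$.

## 2. PROBLEM SETTING AND COMPLEXITY

Write $[n]:=\{1,\dots,n\}$. Let $G=(V,E)$ be an undirected graph with pairs of *terminals* $(o_i,d_i)$, $i\in[r]$. The family $\mathcal F$ consists of all simple paths that join some $o_i$ to $d_i$. We assume that each has at least $k$ edges.

Every edge has a weight $w(e)$, bounds $0<\underline w(e)\le w(e)\le\overline w(e)$, and a unit cost $c(e)\ge0$. All data are rational. Given $F_0\in\mathcal F$, the *inverse $k$-max path problem* asks for weights $\widetilde w$ such that:

i) $F_0$ minimizes the $k$-th largest weight over $\mathcal F$ with respect to $\widetilde w$;

ii) $\underline w\le\widetilde w\le\overline w$;

iii) subject to this, $\sum_e c(e)|\widetilde w(e)-w(e)|$ is minimum.

A randomized $\alpha$-approximation always returns a feasible solution if one exists, with expected cost at most $\alpha$ times the optimum. Running times are in expectation.

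We first restate the problem. Call the elements of $\Lambda:=\{0,\dots,k\}^r$ *labels*. Two labels are *close* if they differ by at most $1$ in every coordinate. A labeling $\ell:V\to\Lambda$ is *admissible* if adjacent vertices have close labels and
$$\ell_i(o_i)=0,\qquad \ell_i(d_i)=k\qquad(i\in[r]).$$
It *cuts* the edges whose ends have different labels. Given costs $\gamma(e)\in[0,\infty]$, the *labeling problem* asks for an admissible labeling whose cut edges have minimum total cost.

Call $H\subseteq E$ a *hurdle set* if $|H\cap F|\ge k$ for all $F\in\mathcal F$. The edges cut by an admissible labeling form a hurdle set. Conversely, given a hurdle set $H$, let $\ell_i(v)$ be the least number of edges of $H$ on an $o_i$–$v$ path, truncated at $k$. This labeling is admissible and cuts only edges of $H$. So the labeling problem is exactly $k$-hurdle multicut.

**Proposition 1.** *An $\alpha$-approximation for the labeling problem yields, with $O(|E|)$ calls, an $\alpha$-approximation for the inverse problem with the same $r$ and $k$. Conversely, a feasible labeling instance with finite costs can be converted in polynomial time into an inverse instance with the same $r$, $k$ and optimal value.*

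*Proof.* As in [5, Theorem 1], $F_0$ is optimal if and only if there are a number $t$, a set $L\subseteq F_0$ of size $|F_0|-k+1$, and a hurdle set $H$ with $\widetilde w\le t$ on $L$ and $\widetilde w\ge t$ on $H$. For given $t,L,H$, the bounds allow this exactly when $\max_L\underline w\le t\le\min_H\overline w$. The least cost is then
$$\sum_{e\in L}c(e)(w(e)-t)^++\sum_{e\in H}c(e)(t-w(e))^+ .$$
This includes edges of $L\cap H$, which receive weight $t$.

The expression is piecewise linear in $t$ with breakpoints at weights. Hence some optimal $t$ is a weight or a bound. For each such $t$, the best $L$ is found by sorting. Finding $H$ is a labeling problem, with $\gamma(e)=c(e)(t-w(e))^+$ if $t\le\overline w(e)$ and $\gamma(e)=\infty$ otherwise. We skip $t$ if no $L$ exists or the edges of finite cost are not a hurdle set, and we return the best solution found.

For the converse, put $w=\underline w=1$, $\overline w=2$ and $c=\gamma$. Add a new $o_1$–$d_1$ path $F_0$ of $k$ edges with fixed weight $2$. A feasible path that uses a new edge uses all of them. So $F_0$ is optimal exactly when the old edges of weight $2$ form a hurdle set of the old graph. $\square$

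A *unique game* over $[R]$ is a list of constraints $(X,X',\pi)$, where $X\ne X'$ are variables and $\pi$ permutes $[R]$. An assignment $\sigma$ satisfies the constraint if $\sigma(X')=\pi(\sigma(X))$. The *value* of the game is the largest fraction of constraints that one assignment satisfies. The Unique Games Conjecture (UGC) states that for each $\eta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

**Theorem 2.** *Assume UGC. There is an absolute constant $c_0>0$ such that, for all fixed $r,k$ with $c_0\Phi(r,k)\ge1$, the labeling problem and the inverse $k$-max path problem are NP-hard to approximate within $c_0\Phi(r,k)$.*

The rest of this section proves the theorem.

### 2.1. From Gadgets to Hardness

A *gadget* is a labeling instance with finite rational costs, together with a distribution $\mu_v$ on $\Lambda$ for each vertex $v$ and a coupling of $\mu_u$ and $\mu_v$ for each edge $uv$. We require that:

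- all probabilities in these distributions and couplings are dyadic rationals;
- any two labels in the support of one $\mu_v$ are close;
- each coupling is supported on close pairs;
- each terminal has a single label, whose $i$-th coordinate is $0$ for $o_i$ and $k$ for $d_i$.

The *fractional value* is the sum over all edges of $\gamma(e)$ times the probability that the two coupled labels differ.

The following reduction is a variant of [16]. We prove it because, in our problem, every edge added by a reduction also imposes a closeness constraint.

**Proposition 3.** *Assume UGC. Suppose that a gadget has fractional value at most $\varphi>0$ and that each of its admissible labelings costs at least $\Theta$. Then the labeling problem with the same $r,k$ is NP-hard to approximate within any factor below $\Theta/\varphi$, even on feasible instances with finite costs.*

*Proof.* Let $V_0$ be the vertex set of the gadget, and let $2^m\ge2$ be a common denominator of its probabilities. Choose maps $\lambda_v:\{0,1\}^m\to\Lambda$ that send the uniform distribution to $\mu_v$. For each edge $e=uv$ there is a permutation $\pi_e$ of $\{0,1\}^m$ such that the coupling is the law of $(\lambda_u(y),\lambda_v(\pi_e(y)))$ for uniform $y$.

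Fix a small rational $\varepsilon<1/|\Lambda|$ and take a unique game over $[R]$, with $\eta$ to be chosen below. A random $X$ means a random end of a random constraint. All other choices are uniform.

Create a vertex $(X,h,v)$ for every variable $X$, map $h:[R]\to\{0,1\}^m$ and $v\in V_0$. Add three kinds of edges, spreading each stated total cost according to the probabilities.

- (E1) For each gadget edge $e=uv$, join $(X,h,u)$ to $(X,\pi_e\circ h,v)$ for random $X,h$. The total cost is $\gamma(e)$.
- (E2) Join $(X,h,v)$ to $(X,h',v)$ for random $X,h,v$, where $h'$ is $h$ with a random one of its $mR$ bits flipped. The total cost is $\varepsilon R$.
- (E3) Join $(X,h\circ\pi,v)$ to $(X',h,v)$ for a random constraint $(X,X',\pi)$ and random $h,v$. The total cost is $\varepsilon/\eta$.

Finally, merge all copies of each terminal. The instance has polynomial size.

*Games of high value.* For any assignment $\sigma$, the labeling $(X,h,v)\mapsto\lambda_v(h(\sigma(X)))$ is admissible. If $\sigma$ satisfies a fraction at least $1-\eta$ of the constraints, it costs at most $\varphi+2\varepsilon$.

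*Games of low value.* Suppose that the value is at most $\eta$, and let $\ell$ be admissible with cost at most $\Theta$. Fix $v\in V_0$ and $\lambda\in\Lambda$, and let $f_X(h)$ be the indicator of $\ell(X,h,v)=\lambda$.

The *influence* of a bit on a Boolean function $f$ is the probability that flipping it changes $f$. Let $I(f)$ be the sum of the influences. With $C:=m|V_0|\Theta/\varepsilon$, the edges (E2) and (E3) give
$$\mathbb E\,I(f_X)\le C,\qquad \Pr[f_X(h\circ\pi)\ne f_{X'}(h)]\le C\eta. \tag{1}$$

Call $f$ *undecided* if its mean lies in $[\varepsilon,1-\varepsilon]$. We use the Kahn–Kalai–Linial theorem [19] in its edge-isoperimetric form [20, Section 9.6]. It implies that for each $L$ there is $\iota=\iota(\varepsilon,L)>0$ such that every undecided $f$ with $I(f)\le L$ has a bit of influence at least $2\iota$.

Let $J_X$ be the set of $n\in[R]$ such that some bit of $h(n)$ has influence at least $\iota$ on $f_X$. Choose the values $\sigma(X)\in J_X$ independently and uniformly, and arbitrarily if $J_X=\emptyset$. Consider a constraint for which

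- $I(f_X),I(f_{X'})\le L$,
- $\Pr_h[f_X(h\circ\pi)\ne f_{X'}(h)]\le\iota/2$, and
- at least one of $f_X,f_{X'}$ is undecided.

Corresponding influences differ by at most $\iota$, so $\pi(J_X)$ meets $J_{X'}$. Both sets have at most $L/\iota$ elements. Thus $\sigma$ satisfies the constraint with probability at least $(\iota/L)^2$, and the fraction of such constraints is at most $\eta(L/\iota)^2$. By (1) and Markov's inequality,
$$\Pr[f_X\text{ is undecided}]\le 2C/L+2C\eta/\iota+\eta(L/\iota)^2 .$$
Neither $C$ nor $\iota$ depends on $\eta$ or $R$. Choosing $L$ large and then $\eta$ small makes this bound at most $\varepsilon/(|V_0||\Lambda|)$.

With probability at least $1-\varepsilon$, therefore, $X$ has no undecided function for any $v,\lambda$. For such $X$, each $v$ has a label $\ell_X(v)$ that equals $\ell(X,h,v)$ for more than a fraction $1-\varepsilon$ of the maps $h$. For each gadget edge $uv$, more than a fraction $1-2\varepsilon>0$ of its copies at $X$ then join the labels $\ell_X(u)$ and $\ell_X(v)$. So $\ell_X$ is admissible for the gadget, and $\ell$ costs at least $(1-\varepsilon)(1-2\varepsilon)\Theta$. Taking $\varepsilon$ small proves the claim. $\square$

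### 2.2. The Rank Three

Harper's inequality [21] says that at least $|S|\log_2(2^D/|S|)$ edges of the cube $\{0,1\}^D$ leave a nonempty set $S$. Summing over the classes of a partition gives the following.

**Lemma 4.** *Suppose that the classes of density at most $2^{-\kappa D}$ in a partition of $\{0,1\}^D$ cover a fraction $\phi$ of the cube. Then a fraction at least $\kappa\phi$ of the cube edges join different classes.*

**Proposition 5.** *For $k=3$ and $r=2^D$ with $D\ge32$, there is a gadget with $\varphi=9\ln D/D$ and $\Theta=1/16$.*

*Proof.* Index the pairs by $z\in\{0,1\}^D$. Let $p\in[4\ln D/D,\,8\ln D/D]$ be a power of $1/2$, and put $\delta:=(1-p)^{\lceil D/4\rceil}\le1/D$.

Start with the cube graph, whose edges have equal costs summing to $1$. For each $z$, add vertices $o_z,d_z,u_z$ and an edge $d_zu_z$ of cost $2^{-D}$. Add edges of cost $0$ from $o_z$ to $z$, and from $u_z$ to every cube vertex at Hamming distance at least $D/4$ from $z$.

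The distributions are as follows.

- The label of $o_z$ is $0$ in coordinate $z$ and $1$ elsewhere.
- The label of $d_z$ is $3$ in coordinate $z$ and $2$ elsewhere.
- The vertex $u_z$ has label $(2,\dots,2)$ with probability $\delta$, and the label of $d_z$ otherwise.
- For a cube vertex $y$, draw $S\subseteq[D]$ by including each element independently with probability $p$. Coordinate $z$ of the label is $1$ if $y$ and $z$ agree on $S$, and $2$ otherwise.

Couple adjacent cube vertices by using the same $S$. On an edge $u_zy$, coordinate $z$ of the label of $y$ equals $1$ with probability at most $\delta$. Choose the coupling so that $u_z$ has label $(2,\dots,2)$ whenever this happens. We obtain a gadget of fractional value at most $p+\delta\le\varphi$.

Let $\ell$ be admissible. If it cuts at least half of the edges $d_zu_z$, it costs at least $1/2$. Otherwise, consider any $z$ for which $d_zu_z$ is uncut. We have $\ell_z(z)\le1$, while $\ell_z(y)\ge2$ for all $y$ at distance at least $D/4$ from $z$. By Hoeffding's inequality, the cube vertices with the same label as $z$ have density at most $e^{-D/8}$. This holds for at least half of all $z$, so Lemma 4 gives cost at least $1/16$. $\square$

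### 2.3. The Ranks from Four On

**Proposition 6.** *There is an absolute constant $A\ge3$ with the following property. Let $k\ge4$, and let $B\ge1$ and $D\ge2^{14}$ be powers of two with*
$$B\le\max\{1,k/32\},\qquad r\ge A\,BD^{3/2}\exp(AB^2D/k^2). \tag{2}$$
*Then there is a gadget with $\varphi=1/(BD)$ and $\Theta=1/512$.*

We describe the gadget and establish two lemmas before giving the proof. Put $M:=BD$, $q:=\lfloor k/4\rfloor$ and $T:=2q\ge k/4$.

**Vertices.** There is a vertex $(x,\tau)$ for every matrix $x\in\{0,1\}^{r\times M}$ and every $\tau\in[T]^r$. Its label is the sum of $(q-1,\dots,q-1)$, $\tau$, and a uniformly random column of $x$. All coordinates lie in $[q,3q]$. The terminals $o_i$ and $d_i$ have $0$ and $k$, respectively, in coordinate $i$, and $2q$ elsewhere.

**Edges of cost zero.** Let $|x_i|$ be the number of ones in row $i$, and let $\mathbf e_i$ be the $i$-th unit vector.

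- If $|x_i|=0$, join $o_i$ to $(x,\tau)$ by a new path of $q-1+\tau_i$ edges.
- If $|x_i|=M$, join $d_i$ to $(x,\tau)$ by a new path of $k-q-\tau_i$ edges.
- If $|x_i|\ge|x_i'|$ and $\tau_i<T$, join $(x,\tau)$ to $(x',\tau+\mathbf e_i)$ by an edge.

Each new path has at least $q$ edges, so its length bounds the $\ell_\infty$-distance between the labels at its ends. For the vertex $g$ steps from the terminal, project the random label of $(x,\tau)$ onto the box of radius $g$ around the terminal's label. This defines valid distributions and couplings along the path.

For an edge of the third kind, match the columns of $x$ and $x'$ so that row $x_i$ dominates row $x_i'$. The coupled labels are then close.

**Edges of positive cost.** A *random row* is a map $\{0,1\}^D\to\{0,1\}^M$ generated as follows. Choose uniformly $n\in\{0,\dots,B-1\}$, then $s\in[\lfloor\sqrt D\rfloor]$, and then $\beta\in\{s^2/D,\,1-s^2/D\}$. Draw $2D$ independent bits $\xi_{j,0},\xi_{j,1}$, $j\in[D]$, each of mean $\beta$. The image of $z$ is
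$$(\xi_{1,z_1},\dots,\xi_{D,z_D})\quad\text{followed by $nD$ ones and $(B-1-n)D$ zeros.}$$

Taking $r$ independent random rows gives matrices $x(z)$, $z\in\{0,1\}^D$. Independently choose a uniform $\tau$ and a uniform cube edge $zz'$. Whenever $(x(z),\tau)$ and $(x(z'),\tau)$ are distinct, join them by an edge whose cost is the probability of obtaining this pair.

The two matrices differ in only one column. Coupling by the column index therefore gives fractional value at most $1/M$.

**Windows.** Fix an admissible labeling $\ell$, and let $f_i(x,\tau)$ be the indicator of $\ell_i(x,\tau)\ge q+\tau_i$. The paths from the terminals force $f_i=0$ when $|x_i|=0$, and $f_i=1$ when $|x_i|=M$.

The *window* of $(i,\tau)$ is the interval $[a,b]$ defined as follows:

- $a$ is the largest integer such that $f_i(x,\tau)=0$ whenever $|x_i|\le a$;
- $b$ is the smallest integer such that $f_i(x,\tau)=1$ whenever $|x_i|\ge b$.

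Thus $0\le a<b\le M$.

Divide $[0,M]$ into the *blocks* $[nD,(n+1)D]$. Within each block, give the $j$-th unit step the *size* $1/\sqrt{\min\{j,D+1-j\}}$. The size of an interval is the sum of the sizes of its steps, so a block has size at most $4\sqrt D$. Put
$$\psi:=8+32B\sqrt D/T .$$
A window $[a,b]$ is *good* if it lies in one block, satisfies $b-a\le D/2$, and has size at most $\psi$.

**Lemma 7.** *For each $i$, the window of $(i,\tau)$ is good for at least half of all $\tau$.*

*Proof.* Fix all coordinates of $\tau$ except the $i$-th, and let $[a_j,b_j]$ be the window for $\tau_i=j$. Some $x$ with $|x_i|=b_j-1$ has $f_i(x,\tau)=0$. For $j<T$, the edges of the third kind then force $f_i(x',\tau+\mathbf e_i)=0$ whenever $|x_i'|\le b_j-1$. Hence
$$a_{j+1}\ge b_j-1,$$
and the intervals $[a_j,b_j-1]$ have disjoint interiors.

It follows that the $T$ windows have total size at most $4B\sqrt D+T=\psi T/8$. So at most $\lfloor T/8\rfloor$ of them have size above $\psi$. Each of the $B-1$ inner block boundaries is interior to at most one window. Each block contains at most one window with $b-a>D/2$, since the intervals $[a,b-1]$ of its windows have total length at most $D-1$.

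The number of windows that are not good is thus at most $\lfloor T/8\rfloor+2B-1$. This is at most $T/2$, because $T$ is even and either $B=1$ or $B\le T/8$. $\square$

**Lemma 8.** *Let $[a,b]$ be a good window, and let $z,z'$ have Hamming distance $g\ge7D/8$. With probability at least*
$$\rho:=e^{-400\psi^2}/(2B\sqrt D),$$
*a random row has at most $a$ ones at one of $z,z'$ and at least $b$ ones at the other.*

*Proof.* With probability $1/B$, the number $n$ selects the block containing the window. Subtracting $nD$, we may assume $0\le a<b\le D$ and count only the first $D$ entries.

Complementing the bits $\xi$ preserves their distribution, and reflecting the block preserves sizes. So we may also assume $a+b\le D$, which gives $b\le3D/4$. Every step of the window has size at least $1/\sqrt b$, and hence $b-a\le\psi\sqrt b$. Put
$$m:=b+(b-a)/7\le23D/28,\qquad s:=\lceil\sqrt m\rceil+3 .$$
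Then $3s\le s^2-m\le8s$. Since $D\ge2^{14}$, we also have $s^2\le0.9D$. With probability at least $1/(2\sqrt D)$, the row uses $\beta=s^2/D$.

Condition on this, and let $P$ be the law of the bits $\xi$. Let $Q$ be the product law obtained by changing the means of the $D$ bits read by $z$ to $a/D$. Let $\mathcal E$ be the event that $z$ reads at most $a$ ones and $z'$ reads at least $b$ ones.

Under $Q$, the count at $z$ is binomial with integer mean $a$, so $a$ is a median [22]. The count at $z'$ has variance at most $s^2$ and mean
$$a+\frac gD(s^2-a)\ge b+\frac78(s^2-m)\ge b+2s .$$
Chebyshev's inequality gives $Q(\mathcal E)\ge\frac12-\frac14=\frac14$.

Next, $s^2-a=(s^2-m)+\frac87(b-a)\le3\psi s$. Bounding the relative entropy of each changed bit by its $\chi^2$-divergence, we get
$$\mathrm{KL}(Q\|P)\le D\,\frac{(\beta-a/D)^2}{\beta(1-\beta)}\le10\,\frac{(s^2-a)^2}{s^2}\le90\psi^2 .$$
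The data processing inequality gives $Q(\mathcal E)\ln(1/P(\mathcal E))\le\mathrm{KL}(Q\|P)+\ln2$. Therefore $P(\mathcal E)\ge e^{-400\psi^2}$. $\square$

*Proof of Proposition 6.* Since $\psi\le8+128B\sqrt D/k$, condition (2) implies $\rho r\ge12D$ when $A$ is a sufficiently large absolute constant.

By Lemma 7, a random $\tau$ has at least $r/2$ good windows on average. So with probability at least $1/3$ it has at least $r/4$ of them. Fix such a $\tau$ and partition the cube according to the label $\ell(x(z),\tau)$.

If the event of Lemma 8 occurs in row $i$ for the window of $(i,\tau)$, then $f_i$ separates $z$ from $z'$, whatever the other rows are. The rows are independent. Hence two points at distance at least $7D/8$ share a class with probability at most $e^{-\rho r/4}\le e^{-3D}$. With probability at least $1-4^De^{-3D}\ge3/4$, no class contains two such points.

Kleitman's theorem [23] states that a subset of the cube of diameter at most $2j<D$ is no larger than a Hamming ball of radius $j$. Taking $j=7D/16$ and applying Hoeffding's inequality, every class then has density at most $e^{-D/128}$. By Lemma 4, the labeling costs at least $\frac13\cdot\frac34\cdot\frac1{128}=\frac1{512}$. $\square$

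*Proof of Theorem 2.* By Propositions 1 and 3, it suffices to find gadgets with $\Theta/\varphi=\Omega(\Phi)$. We may use fewer than $r$ pairs, since a further pair can be placed at the ends of a separate path of $k$ edges of cost zero. By taking $c_0$ small, we may assume that $\Phi$ exceeds any required absolute constant. In particular, $k\ge3$.

For $k=3$, use Proposition 5 with $D=\lfloor\log_2r\rfloor$. For $k\ge4$, we need parameters satisfying (2) with $BD=\Omega(\Phi)$. Put $\kappa:=1/(Ae^A)$. For $D\ge2^{14}$, condition (2) holds whenever $B\sqrt D\le k$ and $BD^{3/2}\le\kappa r$. Let $\langle y\rangle$ denote the largest power of two not exceeding $y$.

*Case 1: $r\le k^3$ and $\kappa r/k<2^{14}$.* Take $D=2^{14}$ and $B=\langle\kappa r/2^{21}\rangle$. Then $BD=\Omega(r)$.

*Case 2: $r\le k^3$ and $\kappa r/k\ge2^{14}$.* Take $D=\langle\kappa r/k\rangle\le k^2$ and $B=\langle k/\sqrt D\rangle$. Then $BD\ge k\sqrt D/2=\Omega(\sqrt{kr})$.

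*Case 3: $k^3<r\le A^2k^3$.* Here $\Phi=O(k^2)$, so we apply the previous cases with $k^3$ pairs.

*Case 4: $r>A^2k^3$.* Take $B=1$ and $D=\langle k^2\ln(r/k^3)/(2A+2)\rangle=\Omega(\Phi)$. With $y:=D/k^2$ and $y^{3/2}\le e^y$, we have
$$AD^{3/2}e^{Ay}\le k^3Ae^{(A+1)y}\le k^3A\sqrt{r/k^3}\le r .$$
So (2) holds in this case too. $\square$

## 3. APPROXIMATION ALGORITHMS

By Proposition 1, it is enough to treat labeling instances with a solution of finite cost.

### 3.1. Special Properties of the Problem

Consider the linear program that minimizes $\sum_e\gamma(e)x_e$, with $x_e=0$ imposed when $\gamma(e)=\infty$. It has variables $P_{ij}(v)\in[0,1]$ for $i\in[r]$, $j\in[k]$ and $v\in V$. For all $i$, all $j$ for which the terms are defined, and both orientations of every edge $e=uv$, we require
$$P_{ij}(o_i)=0,\quad P_{ij}(d_i)=1,\quad P_{ij}(u)\ge P_{i,j+1}(v),\quad \sum_{j=1}^k|P_{ij}(u)-P_{ij}(v)|\le x_e. \tag{3}$$
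We call this the *compact program*.

The *full program* also has a distribution $\mu_v$ on $\Lambda$ for each vertex, subject to
$$P_{ij}(v)=\mu_v(\{\lambda:\lambda_i\ge j\}),\qquad \mathrm{TV}(\mu_u,\mu_v)\le x_e, \tag{4}$$
where $\mathrm{TV}$ is half the $\ell_1$-distance.

Every admissible labeling gives a solution of both programs with the same cost. It therefore suffices to round an optimal solution to an admissible labeling that cuts each edge $e$ with probability at most $\alpha x_e$.

Our first tool is standard [12].

**Lemma 9.** *Given distributions $\nu_v$, $v\in V$, on a finite set, one can draw $b(v)\sim\nu_v$ jointly so that $\Pr[b(u)\ne b(v)]\le2\,\mathrm{TV}(\nu_u,\nu_v)$ for all $u,v$. The expected number of samples from, and evaluations of, the $\nu_v$ is polynomial in $|V|$.*

*Proof.* In each round, draw $b$ from the average of the $\nu_v$ and draw $U$ uniformly from $(0,1)$. Vertex $v$ accepts if $U\le\nu_v(b)/\sum_u\nu_u(b)$, which happens with probability $1/|V|$. It keeps the first $b$ that it accepts, and this has law $\nu_v$.

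In the first round accepted by $u$ or $v$, both accept with probability
$$\frac{\sum_b\min\{\nu_u(b),\nu_v(b)\}}{\sum_b\max\{\nu_u(b),\nu_v(b)\}}\ge1-2\,\mathrm{TV}(\nu_u,\nu_v).\qquad\square$$

Our second tool rounds many probabilities to bits at once. For an open interval $W=(a,a+\omega)$, called a *ramp*, let $g_W$ be $0$ to the left of $W$ and $1$ to the right of it. On $W$, put
$$g_W(a+\omega y):=\frac{y^2}{y^2+(1-y)^2}.$$

Fix finitely many sets $A_n\subseteq\Lambda$ and an integer $N\ge0$. Fix also a rule that assigns a ramp $W_n(Y)$ of length $\omega$ to each $n$ and each $Y\in\Lambda^N$. For a distribution $\mu$ on $\Lambda$, define the law $\nu(\mu)$ of a bit vector as follows. Draw $Y\sim\mu^{\otimes N}$, and then draw independent bits $b_n$ with means $g_{W_n(Y)}(\mu(A_n))$.

The samples $Y$ will be used to place each ramp away from $\mu(A_n)$. The next lemma shows what this costs and what it gains.

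**Lemma 10.** *Let $\mu^s:=(1-s)\mu+s\mu'$ and $\Delta_n:=\mu'(A_n)-\mu(A_n)$. Let $\epsilon_n(s)$ be the probability that $\mu^s(A_n)\in W_n(Y)$ when $Y\sim(\mu^s)^{\otimes N}$. Then*
$$\mathrm{TV}(\nu(\mu),\nu(\mu'))\le N\,\mathrm{TV}(\mu,\mu')+\frac2\omega\int_0^1\Bigl(\sum_n\Delta_n^2\,\epsilon_n(s)\Bigr)^{1/2}ds .$$
*For $N=0$, only the numbers $\mu(A_n)$ and $\mu'(A_n)$ enter, and they may be arbitrary numbers in $[0,1]$.*

*Proof.* Write $\nu(\mu^s)=\sum_Y(\mu^s)^{\otimes N}(Y)\,\chi_Y(s)$, where $\chi_Y(s)$ is the product law of the bits given $Y$. This is continuous and piecewise smooth in $s$. We bound half the $\ell_1$-norm of its derivative by the product rule.

Differentiating the factors $(\mu^s)^{\otimes N}(Y)$ contributes at most $N\,\mathrm{TV}(\mu,\mu')$.

For the other term, the Cauchy–Schwarz inequality gives $\frac12\|\chi_Y'\|_1\le\|(\sqrt{\chi_Y})'\|_2$. The vector $\sqrt{\chi_Y}$ is a tensor product of unit vectors, one for each bit. The $n$-th factor is stationary outside its ramp. Inside the ramp it equals $(1-y,y)/\sqrt{y^2+(1-y)^2}$, and its speed is
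$$\frac{|y'|}{y^2+(1-y)^2}\le\frac{2|\Delta_n|}{\omega}.$$
Each factor is orthogonal to its own derivative, so the squared speeds add. Now average over $Y$, apply Jensen's inequality to the square root, and integrate over $s$. $\square$

### 3.2. Solution Approach

The algorithm has an integer parameter $N\ge0$. Put $\delta:=1/(2k)$ and $A_{ij}:=\{\lambda:\lambda_i\ge j\}$.

**Step 1: Solve the relaxation and place the ramps.** Solve the compact program if $N=0$, and the full program otherwise. Choose $\theta$ uniformly from $\{0,\delta,\dots,(k-1)\delta\}$, and let
$$I_j:=(\theta+(j-1)\delta,\ \theta+j\delta)\subseteq(0,1)\qquad(j\in[k]).$$
If the fraction of entries of $Y$ in $A_{ij}$ is at least the midpoint of $I_j$, let $W_{ij}(Y)$ be the lowest quarter of $I_j$. Otherwise, or if $N=0$, let it be the highest quarter. Thus $\omega=1/(8k)$.

**Step 2: Draw the labels.** Apply Lemma 9 to the laws $\nu(\mu_v)$ to obtain bits $b_{ij}(v)$. For $N=0$, these laws are defined directly from the numbers $P_{ij}(v)$. Return $\ell_i(v):=\sum_jb_{ij}(v)$.

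We first check admissibility. The bit $b_{ij}(v)$ is $0$ if $P_{ij}(v)$ lies to the left of $I_j$, and $1$ if it lies to the right. This gives the terminal conditions. For an edge $uv$ and $j<k$, constraint (3) gives
$$b_{i,j+1}(v)=1\ \Longrightarrow\ P_{ij}(u)\ge P_{i,j+1}(v)>\theta+j\delta\ \Longrightarrow\ b_{ij}(u)=1 .$$
Hence $\ell_i(v)\le\ell_i(u)+1$. By symmetry, the two labels are close.

Next we bound the probability that $e=uv$ is cut, using Lemma 10 for $\mu_u$ and $\mu_v$. For fixed $i,j,s$, the number $\mu^s(A_{ij})$ lies in $I_j$ for at most one of the $k$ values of $\theta$.

If this number lies in the selected ramp and $N>0$, then the sample frequency deviates from it by at least $\omega$, in the direction of the midpoint. By Hoeffding's inequality,
$$\mathbb E_\theta\,\epsilon_{ij}(s)\le\frac1k e^{-2N\omega^2}=\frac1k e^{-N/(32k^2)} .$$
This bound also holds for $N=0$.

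By (3), we have $\sum_{i,j}\Delta_{ij}^2\le rx_e^2$. Lemmas 9 and 10, constraint (4) and Jensen's inequality now yield
$$\Pr[e\text{ is cut}]\le\Bigl(2N+32\sqrt{kr}\;e^{-N/(64k^2)}\Bigr)x_e. \tag{5}$$

**Theorem 11.** *The labeling problem and the inverse $k$-max path problem have randomized approximation algorithms with the following ratios:*

*(a) $\min\{r,\,32\sqrt{kr}\}$, in polynomial time even when $r$ and $k$ are part of the input;*

*(b) $64k^2\ln(r/k^3)+32k^2+2$ for $r\ge k^3$, in time bounded by a function of $r$ times a polynomial in the input size.*

*Proof.* For the ratio $r$, solve the compact program and choose $\theta$ uniformly in $(0,1)$. Let $\ell_i(v)$ be the number of $j$ with $P_{ij}(v)>\theta$. By (3), this labeling is admissible and cuts $e$ with probability at most $rx_e$.

For the ratio $32\sqrt{kr}$, take $N=0$ in (5). The laws in Step 2 are then explicit product laws on $kr$ bits, so Lemma 9 runs in polynomial time.

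For (b), take $N=\lceil32k^2\ln(r/k^3)\rceil$ in (5). Since $k\le r$, both $|\Lambda|$ and $N$ are bounded in terms of $r$. The laws $\nu(\mu_v)$ can thus be computed by enumerating $\Lambda^N$. $\square$

**Example 12.** For $r=k^2$, treating the pairs separately guarantees the ratio $k^2$, while Theorem 11 gives $O(k^{3/2})$. For $r=k^{10}$, the two guarantees are $k^{10}$ and $O(k^2\log k)$. Under UGC, Theorem 2 shows that both new orders are optimal.

### 3.3. Improvement for Special Situations

Let $k\le3$. Try all assignments of labels to the terminals, solve the full program with the corresponding point masses, and keep the cheapest solution. There are at most $4^{2r^2}$ assignments. The resulting value is still at most the optimum.

Fix $\delta\le1/2$ and choose $\theta$ uniformly in $(0,\delta)$. Call $v$ *settled* if $\mu_v(\lambda)>1-\theta$ for some label $\lambda$, and give it that label. All terminals are settled.

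Adjacent settled vertices receive close labels. Otherwise, for some $i,j$ and one orientation of the edge, we would have $P_{ij}(u)<\delta\le1-\delta<P_{i,j+1}(v)$, contrary to (3).

The probability that some label settles exactly one end of $e=uv$ is at most
$$\frac1\delta\sum_\lambda|\mu_u(\lambda)-\mu_v(\lambda)|\le\frac{2x_e}\delta. \tag{6}$$

**The ranks one and two**

Take $\delta=1/2$ and give every unsettled vertex the label $(1,\dots,1)$. Since $k\le2$, this label is close to all labels. By (6), we obtain the following.

**Theorem 13.** *For $k\le2$ and fixed $r$, both problems have a randomized polynomial time $4$-approximation.*

**The rank three**

Put
$$L:=\ln(16r),\qquad\delta:=\frac1{8\lceil\sqrt L\rceil},\qquad N:=\lceil4L/\ln L\rceil .$$
Use the sets $A_i:=\{\lambda:\lambda_i\ge2\}$. Let $W_i(Y)$ be $(\delta,2\delta)$ if at least half of the entries of $Y$ lie in $A_i$, and $(1-2\delta,1-\delta)$ otherwise. Draw bits $b_i(v)$ from the laws $\nu(\mu_v)$ by Lemma 9. Give each unsettled vertex the label with coordinates $1+b_i(v)$.

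Any two labels in $\{1,2\}^r$ are close, so it remains to check an edge $uv$ with $u$ settled and $v$ unsettled.

- If $\ell_i(u)=0$, then $P_{i2}(v)\le P_{i1}(u)<\delta$, so $\ell_i(v)=1$.
- If $\ell_i(u)=3$, then $P_{i2}(v)\ge P_{i3}(u)>1-\delta$, so $\ell_i(v)=2$.

Hence the labeling is admissible.

In Lemma 10, the number $\mu^s(A_i)$ can lie in its ramp only if at least $N/2$ samples fall in a fixed event of probability below $2\delta$. Therefore
$$\epsilon_i(s)\le2^N(2\delta)^{N/2}=(8\delta)^{N/2}\le L^{-N/4}\le1/r .$$
Since $|\Delta_i|\le x_e$, we get $\mathrm{TV}(\nu(\mu_u),\nu(\mu_v))\le(N+2/\delta)x_e$. Together with Lemma 9 and (6), this shows that $e$ is cut with probability at most $(2N+6/\delta)x_e=O(L/\ln L)\,x_e$.

**Theorem 14.** *For $k=3$ and fixed $r$, both problems have a randomized polynomial time $O(\Phi(r,3))$-approximation.*

Theorems 2, 11, 13 and 14 combine into the final result.

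**Corollary 15.** *There are absolute constants $c_0,c_1>0$ such that the following holds for all fixed $r$ and $k$. The inverse $k$-max path problem and $k$-hurdle multicut with $r$ pairs in undirected graphs have randomized polynomial time $c_1\Phi(r,k)$-approximations. Under UGC, both are NP-hard to approximate within $c_0\Phi(r,k)$ whenever this number is at least $1$.*

## 4. CONCLUSIONS

We determined, under UGC and up to constant factors, how the approximability of the inverse $k$-max path problem depends on the rank and on the number of pairs. With many pairs, the rank two behaves like the bottleneck case, while the ranks three and four are each harder than the preceding rank by an unbounded factor. For $k\ge4$, the growth in $r$ changes twice, at $r=k$ and at $r=k^3$.

We did not optimize the constants, and $c_0$ is very small. The exact ratios for small $r$ and $k$ are not determined here. We also leave open which ratios below $\sqrt{kr}$ can be attained in time polynomial in $r$.
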